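# On Shared Experts in DeepSeekMoE: The Exact Statistical Cost of an Over-Specified Router

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepSeekMoE divides its experts into shared experts, which are always active, and routed experts, which are weighted by a gate. On a compact parameter set, Nguyen et al. obtain rates for the shared experts that depend neither on the gate nor on the number of fitted routed experts. We determine what remains of this conclusion when the gating biases are left free. An over-specified router can take over part of the weight of a shared expert while hiding the exchange to high order.

Under softmax gating with $m$ true and $k_2$ fitted routed experts, the rate for the shared weights falls from $n^{-1/2}$ to $n^{-1/(2r)}$. Here $r$ is the largest integer with $m|(r-1)A|<k_2$, and $(r-1)A$ is the iterated sumset of the true gating slopes. This exponent is exact for generic routers, and for every nonconstant router when one spare shared expert is fitted. In the latter case, under a variance condition, we prove that the maximum likelihood estimator is this slow at the fixed truth. For linear experts, the $n^{-1/4}$ guarantee for shared slopes degrades to an arbitrarily small power of $n$. Finally, normalized sigmoid gating postpones the slowdown from $m^2+1$ fitted experts to order $m2^m$, but for $m\ge3$ it is eventually worse than softmax gating.

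## 1 Introduction

A mixture of experts (MoE) combines several predictors through an input-dependent gate [2]. DeepSeekMoE [3] adds a bank of shared experts that bypass the gate. They are meant to hold what is common to all inputs, so that the routed experts can specialize. DeepSeek-V3 [4] also replaces the softmax gate by a normalized sigmoid gate.

Nguyen et al. [1] study both choices in an over-specified Gaussian model. Their theorems give the rate $n^{-1/2}$ for the shared weights and $n^{-1/4}$ for the slopes of linear shared experts, up to logarithms. Over-specification of the router does not enter these exponents.

Their analysis confines the gating biases to a compact set, so no fitted routed expert can have a small weight. Small weights, however, are a natural way for a model to accommodate surplus experts. We show that they create an interaction between the two banks, and we compute its order. Our results do not contradict the shared-expert rates of [1] for a fixed bias interval. They show how the constants grow with that interval, and which rates hold without it.

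**Contributions.**

*(1) Exact rate under softmax gating.* We identify the optimal exponent relating the error in the shared weights to the density error (Theorem 1). It is determined by the additive structure of the gating slopes, and is the same for linear and GELU experts. For biases in an interval of length $B$, the best constant in a linear bound has order $e^B$ (Corollary 1). The slow rate is the actual rate of the maximum likelihood estimator (Theorem 2).

*(2) Arbitrarily slow rates for shared slopes.* With linear experts, the same mechanism displaces a shared expert of non-vanishing weight (Theorem 3).

*(3) Comparison of the gates.* Normalized sigmoid gating protects the shared weights up to an exponentially larger number of fitted experts, which we locate within a factor of two. Beyond that point its exponent $r$ grows at least linearly (Theorem 4).

**Table 1.** Largest error in the shared weights among fits within Hellinger distance $n^{-1/2}$ of the truth, when the $m$ true gating slopes are linearly independent.

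| Gate | Number $k_2$ of fitted routed experts | Order of the error |
|---|---|---|
| Softmax | $k_2\le m^2$ | $n^{-1/2}$ |
| Softmax | $m\binom{r+m-2}{m-1}<k_2\le m\binom{r+m-1}{m-1}$ | $n^{-1/(2r)}$ |
| Normalized sigmoid | $k_2<(m+1)2^{m-1}$ | $n^{-1/2}$ |
| Normalized sigmoid | $k_2\ge 2^{m-2}[(m+3)r+m-1]$ | at least $n^{-1/(2r)}$ |

**Notation.** For finite $A\subset\mathbb R^d$, let $lA=A+\dots+A$ with $l$ summands, and $0A=\{0\}$. If $|A|\ge2$, then $|lA|$ is strictly increasing in $l$. The first coordinate of $x$ is $x^{(1)}$, and $u_-=\max(-u,0)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the truth and the fitted class. We write $u\gg v$ if $u/v\to\infty$. The Hellinger distance is given by $d_H^2(f,f')=\frac12\mathbb E_X\int(\sqrt f-\sqrt{f'})^2dy$.

## 2 Related Work

Slow rates in over-specified mixtures usually come from components that merge. Heinrich and Kahn [9] found the local minimax rates for strongly identifiable mixtures. Ho and Nguyen [5] related the pointwise rates for location-scale Gaussians to a polynomial system. This approach was extended to MoE with constant weights [6], with softmax gates [7], and with both banks [1], using Voronoi losses [11] in the last two cases.

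The closest later work is by Zhang and Zhang [8], who determine the solvability orders of the polynomial systems in [1, 5, 7]. They also observe that multiplying all softmax scores by a common factor preserves the density, which defeats the routed part of a loss in [1]. Their example leaves the shared experts unchanged. He et al. [10] study the benefits of shared experts for prediction. To our knowledge, no earlier result shows that over-specifying the router slows the estimation of shared experts.

Several of our tools have precedents. We combine the common factor of [8] with the classical idea of multiplying a polynomial to remove its negative coefficients [12]. Hilbert's basis theorem was applied to mixture moments in [13], and Gauss–Hermite moment matching is used in [8, 14]. Our likelihood analysis uses normalized scores as in [15, 16], and exploits analyticity in the spirit of [17].

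## 3 On Softmax Gating

**Problem setting.** An expert is a point $\theta=(\eta,\nu)$ of $\Theta=\mathcal H\times[\underline\nu,\bar\nu]$. Its density $\pi_\theta(y|x)=\pi(y|h(x,\eta),\nu)$ is Gaussian with mean $h(x,\eta)$ and variance $\nu$. Both banks use the same expert family, as in [3]. The model of [1] is

$$
f_G(y|x)=\frac12\sum_i\omega_i\,\pi_{\xi_i}(y|x)+\frac12\sum_i\frac{w_ie^{\beta_{1i}^\top x}}{\sum_l w_le^{\beta_{1l}^\top x}}\,\pi_{\theta_i}(y|x),\qquad w_i=e^{\beta_{0i}}. \tag{1}
$$

The shared mixing measure $G_1=\sum_i\omega_i\delta_{\xi_i}$ is a probability measure. We call $w_ie^{\beta_{1i}^\top x}$ the *score* of the $i$-th routed expert.

We observe $n$ i.i.d. pairs with conditional density $f_*=f_{G_*}$. The truth has $k_1^*\ge1$ shared experts $\xi_l^*$ with weights $\omega_l^*>0$, and $m$ routed experts $\theta_j^*$ with gating slopes $a_j$. Put

$$
e_j(x)=e^{a_j^\top x+\beta_{0j}^*},\qquad S=\sum_{j=1}^me_j,\qquad g_j=e_j/S,\qquad A=\{a_1,\dots,a_m\}.
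$$

**Maximum likelihood estimation (MLE).** The class $\mathcal G$ allows at most $k_1>k_1^*$ shared experts and at most $k_2>m$ routed experts. Let $\widehat G_n$ be any measurable maximizer of the likelihood over $\mathcal G$.

**Assumptions.** The following hold throughout.

*(A.1) The input space $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and the density of $X$ is bounded away from zero on it. The set $\mathcal H$ is compact, $0<\underline\nu<\bar\nu$, and $h$ is real-analytic near $\mathcal X\times\mathcal H$.*

*(A.2) The $k_1^*+m$ true experts have pairwise distinct densities, and $|A|\ge2$.*

*(A.3) The biases $\beta_{0i}$ range over $\mathbb R$. The slopes satisfy $\|\beta_{1i}\|\le R$ for a fixed $R\ge2k_2\max_j\|a_j\|$.*

Assumption (A.1) covers linear experts and networks with GELU, sigmoid or tanh activations. The lower bound on $R$ only ensures that our constructions belong to $\mathcal G$. After normalizing $\max_iw_i=1$ and padding with zero weights, the parameter set is compact, so the MLE exists. Free biases do not affect density estimation.

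**Proposition 1.** *We have $d_H(f_{\widehat G_n},f_*)=O_P((\log n/n)^{1/2})$.*

**An exchange between the banks.** Take $d=1$, $e_1=1$ and $e_2=e^x$. In the shared bank, move weight $t$ from $\xi_1^*$ to a spare expert placed at $\theta_1^*$. Fit five routed experts, one for each term below:

$$
\theta_1^*:\ 1,\qquad\quad \theta_2^*:\ (1+t)e^x+te^{2x},\qquad\quad \xi_1^*:\ t+te^x.
$$

The scores sum to $(1+t+te^x)(1+e^x)$. The three gates are therefore $g_1-t+O(t^2)$, $g_2$ and $t+O(t^2)$. The shared bank has changed by $t$, while the density has changed by only $O(t^2)$.

**Technical challenges.** The fitted experts in this example sit exactly at true experts, so no identifiability condition on $h$ can prevent the exchange. Finding its highest possible order requires controlling routers whose weights live on many scales and whose slopes and experts may merge. We reduce this problem to counting the exponents of certain nonnegative exponential sums.

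### 3.1 General Experts

**Voronoi loss.** Let $\rho(\theta,\theta')=\sup_x|h(x,\eta)-h(x,\eta')|+|\nu-\nu'|$. Partition $\Theta$ into the Voronoi cells $\mathcal V$ of all $k_1^*+m$ true experts, breaking ties by index, and set

$$
\mathcal L(G)=\frac12\sum_{\mathcal V}\big|G_1(\mathcal V)-G_1^*(\mathcal V)\big|.
$$

This is the amount of misplaced shared weight. Up to constants, it is at most the Wasserstein cost $W_p^p(G_1,G_1^*)$ for every $p\ge1$, and at most the shared part of each loss in [1]. Our lower bounds therefore apply to those losses too. Define

$$
r=\max\{L\ge1:\ m\,|(L-1)A|<k_2\}. \tag{2}
$$

Call the router *generic* if $a_2-a_1,\dots,a_m-a_1$ are linearly independent over $\mathbb Q$. Almost all slopes are generic, in every dimension.

**Theorem 1.**

*(a) For all small $t>0$ there is $G_t\in\mathcal G$ with $\mathcal L(G_t)=t$ and $d_H(f_{G_t},f_*)\asymp t^r$.*

*(b) Suppose that $k_1=k_1^*+1$ or that the router is generic. Then*

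$$
d_H(f_G,f_*)\gtrsim\mathcal L(G)^r\qquad\text{for all }G\in\mathcal G.
$$

*Consequently, $\mathcal L(\widehat G_n)=O_P((\log n/n)^{1/(2r)})$.*

In the setting of part (b), the theorem has two consequences.

*(i) Threshold.* The parametric rate survives exactly when $k_2\le m|A|$, which is $k_2\le m^2$ for distinct slopes. For two true routed experts, $r=\lfloor(k_2-1)/2\rfloor$.

*(ii) Additive structure.* A generic router has $|lA|=\binom{l+m-1}{m-1}$, so $r$ grows like $k_2^{1/(m-1)}$. Distinct slopes in arithmetic progression have $|lA|=l(m-1)+1$, so $r$ grows linearly. For $m=3$ and $k_2=100$, the respective rates are $n^{-1/14}$ and $n^{-1/34}$.

The same argument gives a sharp statement within the compact setting of [1].

**Corollary 1.** *Let $k_2>m|A|$. Let $C_B$ be the least constant such that $\mathcal L(G)\le C_B\,d_H(f_G,f_*)$ for all $G\in\mathcal G$ whose biases lie in an interval of length $B$. Then $C_B\asymp e^B$ as $B\to\infty$.*

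At $t=n^{-1/(2r)}$, the biases of $G_t$ span an interval of length at most $\frac12\log n+O(1)$. The obstruction thus needs only moderately large biases.

A slow path in the model need not be followed by an estimator. The next theorem shows that the MLE does suffer the slow rate when the data come from the fixed density $f_*$. Let $\nu^*_{\max}$ be the largest true variance.

**Theorem 2.** *Suppose that $k_1=k_1^*+1$, $r\ge2$ and $\bar\nu<2\nu^*_{\max}$. Then $\mathcal L(\widehat G_n)=O_P(n^{-1/(2r)})$, and for every $C>0$,*

$$
\liminf_{n\to\infty}\ \mathbb P\big(\mathcal L(\widehat G_n)\ge Cn^{-1/(2r)}\big)>0.
$$

### 3.2 Linear Experts

The exchange places routed copies at the location of a shared expert. For linear experts, these copies can also conceal a displacement of that expert.

**Theorem 3.** *Let $h(x,\eta)=\eta_1^\top x+\eta_0$, and let $\xi_1^*$ be interior to $\Theta$. Let $L\ge2$ and $k_2\ge L^2(1+m|(L-1)A|)$. There is $\kappa>0$ such that, for all small $t>0$, some $G_t'\in\mathcal G$ satisfies $d_H(f_{G_t'},f_*)\lesssim t^L$ and has shared mixing measure*

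$$
G_1^*-\omega_1^*\delta_{\xi_1^*}+(\omega_1^*-t)\delta_{\xi_t}+t\delta_{\theta_1^*},
$$

*where $\xi_t$ is $\xi_1^*$ with its first slope coordinate increased by $\kappa t^3$.*

A density error of $n^{-1/2}$ is therefore compatible with an error of order $n^{-3/(2L)}$ in the slope of a shared expert of non-vanishing weight. This exceeds $n^{-1/4}$ once $L\ge7$. No polynomial bound on that slope in terms of the density error has an exponent valid for all $k_2$.

## 4 On Normalized Sigmoid Gating

**Problem setting.** In both the truth and the fitted class, replace the scores in (1) by $\sigma(\beta_{1i}^\top x+\beta_{0i})$, where $\sigma(z)=1/(1+e^{-z})$. The true gates are again denoted by $g_j$. Since a maximizer may not exist, let $\widehat G_n$ be any estimator whose likelihood is at least that of $G_*$. Proposition 1 remains valid.

**The softmax limit.** Put $s=\max_i\sigma(\beta_{0i})$ and $w_i=\sigma(\beta_{0i})/s$. After division by $s$, the scores are

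$$
\frac{w_ie^{\beta_{1i}^\top x}}{1+sw_i(e^{\beta_{1i}^\top x}-1)}. \tag{3}
$$

They become softmax scores as $s\to0$. The proof of the next theorem shows that the router can hide an exchange only by approaching this limit, where it needs exponentially many experts.

**Theorem 4.** *Consider normalized sigmoid gating.*

*(a) If $a_1,\dots,a_m$ are linearly independent over $\mathbb R$ and $k_2<(m+1)2^{m-1}$, then $d_H(f_G,f_*)\gtrsim\mathcal L(G)$ on $\mathcal G$. Consequently, $\mathcal L(\widehat G_n)=O_P((\log n/n)^{1/2})$.*

*(b) If $L\ge2$ and $k_2\ge2^{m-2}[(m+3)L+m-1]$, then for all small $t>0$ there is $G\in\mathcal G$ with $\mathcal L(G)=t$ and $d_H(f_G,f_*)\lesssim t^L$.*

For linearly independent slopes, the two gates compare as follows.

*(i) Moderate over-specification favors the sigmoid.* Its first slowdown occurs between $(m+1)2^{m-1}$ and $(3m+5)2^{m-2}$ fitted experts, against $m^2+1$ for softmax. For $m=8$ and $k_2=1000$, the rates are $n^{-1/2}$ for the sigmoid and $n^{-1/8}$ for softmax.

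*(ii) Heavy over-specification favors softmax.* The order of the sigmoid exchange grows at least linearly in $k_2$, against $k_2^{1/(m-1)}$ for softmax. For $m=3$ and $k_2=100$, softmax gives $n^{-1/14}$ and the sigmoid gives no better than $n^{-1/16}$.

## 5 Discussion

In the model of [1], it can be much harder to learn how an expert's weight is divided between the banks than to learn the density. The difficulty depends on the size of the fitted router, the additive structure of the true router, and the gate. Bounding the biases restores a linear inequality, at the price of a constant exponential in their range.

Two exponents remain undetermined. For a non-generic softmax router with several spare shared experts, our proof places the optimal exponent between $r$ and $\max\{L:|(L-1)A|\le k_2\}$. For normalized sigmoid gating beyond the threshold, we have only a lower bound. We have also not treated Top-$K$ routing.

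## Appendix A. Expert Classes and Exponential Sums

This appendix states the tools used in the main proofs. They are proved in Appendix C.

Consider two sequences $G_n,G_n'$, under either gate, with fixed numbers of experts that all converge in $\Theta$. Two experts belong to the same *class* if their limits are at $\rho$-distance zero. For a class $\mathcal C$, let $W_{n,\mathcal C}(x)$ be the sum of the shared weights and routed gates of its members in $G_n$. Define $W'_{n,\mathcal C}$ likewise. By analyticity, there is a closed ball $U\subset\mathcal X$ on which distinct classes never have the same limiting mean and variance.

**Lemma 1.** *For any such ball and all large $n$, $\|W_{n,\mathcal C}-W'_{n,\mathcal C}\|_{L^2(U)}\lesssim d_H(f_{G_n},f_{G_n'})$.*

Next, let $F=\sum_{i=1}^Kp_ie^{b_i^\top x}$ be a sequence of exponential sums, with $K$ fixed, arbitrary real coefficients and convergent exponents. We suppress the index $n$. Let $F_b$ be the sum of the terms whose exponents tend to $b$. Let $U'$ be the ball concentric with $U$ of half the radius.

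**Lemma 2.** *For every $b$ and all large $n$, $\|F_b\|_{L^2(U')}\lesssim\|F\|_{L^2(U)}$.*

Finally, let $P_*$ be the true law of $(X,Y)$, and let $\|\cdot\|$ denote the $L^2(P_*)$ norm of a function. Under softmax gating, put

$$
\Delta_G=f_G/f_*-1,\qquad \mathcal S=\{\Delta_G/\|\Delta_G\|:\ G\in\mathcal G,\ \Delta_G\ne0\}.
$$

**Lemma 3.** *If $\bar\nu<2\nu^*_{\max}$, then $\pi_\theta/f_*\in L^2(P_*)$ for all $\theta\in\Theta$. The class $\mathcal S$ has a square-integrable envelope, and its $L^2(P_*)$ bracketing numbers at scale $\delta$ are at most polynomial in $1/\delta$.*

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 1

**Proof overview.** Part (a) multiplies the true scores by a truncated geometric series. For part (b), we show that every router hiding an exchange has a similar multiplier, whose exponents must fill an iterated sumset.

**Proof of part (a).** Fix $1\le L\le r$. Put $q=tS/e_1=t/g_1$ and $c=\sum_{l=0}^{L-1}q^l$, and define

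$$
N_0=e_1(c-1),\qquad N_1=e_1,\qquad N_j=ce_j\quad(j\ge2). \tag{4}
$$

These exponential sums have nonnegative coefficients. The exponents of $c$ form the set $(L-1)(A-a_1)$. After equal exponents are merged within each sum, there are at most $1+m|(L-1)A|\le k_2$ terms in total. All exponents have norm at most $(2L-1)\max_j\|a_j\|<R$.

Use each term of $N_j$, $j\ge1$, as the score of a routed expert at $\theta_j^*$. Use each term of $N_0$ as the score of one at $\xi_1^*$. Take the shared measure $G_1^*-t\delta_{\xi_1^*}+t\delta_{\theta_1^*}$. The resulting model $G_t^L$ has loss $t$, and its scores sum to $cS$. Since $g_1/c=(g_1-t)/(1-q^L)$,

$$
f_{G_t^L}-f_*=\frac{\delta_t}{2}\,(\pi_{\theta_1^*}-\pi_{\xi_1^*}),\qquad \delta_t=\frac{(g_1-t)q^L}{1-q^L}=t^Lg_1^{1-L}+O(t^{L+1}). \tag{5}
$$

The two densities on the right are distinct and bounded by a multiple of $f_*$. Hence the Hellinger distance has order $t^L$. Take $G_t=G_t^r$.

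**Proof of part (b).** Stages 1 and 2 apply to any sequence $G_n$ with $d_H(f_{G_n},f_*)=O(\varepsilon)$, where $0<\varepsilon=\varepsilon_n\to0$. We pass to subsequences freely. In particular, the numbers of experts are fixed, all experts and slopes converge, and each ratio of nonnegative quantities that we compare converges in $[0,\infty]$. Errors in identities between functions are measured in $L^2(U)$.

**Stage 1 – Weights of the classes.** Normalize $\max_iw_i=1$, so that the sum $D$ of all scores satisfies $D\asymp1$ on $\mathcal X$. We use the following notation.

- The class of $\xi_l^*$ has shared weight $u_l$.
- The class of $\theta_j^*$ has shared weight $t_j$, and $t=\sum_jt_j$.
- The scores in the class of $\theta_j^*$ sum to $N_j$.
- The scores in the classes of all the $\xi_l^*$ sum to $N_0$.

Apply Lemma 1 with $G_n'=G_*$. Every other class has weight $O(\varepsilon)$, so $\sum_lu_l=1-t+O(\varepsilon)$. Gates are nonnegative, so $u_l\le\omega_l^*+O(\varepsilon)$. Thus $\sum_l|u_l-\omega_l^*|=t+O(\varepsilon)$, and

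$$
\mathcal L(G_n)=t+O(\varepsilon),\qquad \frac{N_0}{D}=t+O(\varepsilon),\qquad t_j+\frac{N_j}{D}=g_j+O(\varepsilon). \tag{6}
$$

This stage also applies to the sigmoid scores (3).

**Stage 2 – A nonnegative multiplier.** Choose $\iota$ with $t_\iota=\max_jt_j\ge t/m$, and set

$$
c=(N_\iota+t_\iota D)/e_\iota .
$$

This exponential sum has bounded nonnegative coefficients. By (6), the sums $D-cS$, $N_j+t_jD-ce_j$ and $N_0-tD$ are $O(\varepsilon)$. By Lemma 2, each of their finitely many parts $F_b$ is $O(\varepsilon)$ in $L^2(U')$.

Choose $x_n\in U'$ at which the sum of the squares of these parts is at most its average, and write $F[b]=F_b(x_n)$. For all $b\in\mathbb R^d$ and $j\ge1$,

$$
D[b]=\sum_{i=1}^me_i(x_n)\,c[b-a_i]+O(\varepsilon), \tag{7}
$$

$$
N_j[b]+t_jD[b]=e_j(x_n)\,c[b-a_j]+O(\varepsilon), \tag{8}
$$

$$
N_0[b]=tD[b]+O(\varepsilon). \tag{9}
$$

All bracketed quantities here are nonnegative, and $e_j(x_n)\asymp1$. Since $D(x_n)\asymp1$, some $b_0$ has $c[b_0]\gtrsim1$. Note that the number of experts in $N_j$ is at least the number of points $b$ with $N_j[b]>0$.

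**Stage 3 – Counting experts.** Suppose that $t^L\gg\varepsilon$ for some $L\ge1$. For $0\le l\le L$, define the finite set $M_l=\{b:c[b]\gtrsim t^l\}$.

Let $1\le l\le L$, $b\in M_{l-1}$ and $a\in A$. Then (7) gives $D[b+a]\gtrsim t^{l-1}$, and (8) with $j=\iota$ gives $c[b+a-a_\iota]\gtrsim t^l$. Hence

$$
M_l\supseteq M_{l-1}+(A-a_\iota),\qquad M_l\supseteq b_0+l(A-a_\iota). \tag{10}
$$

By (9), $N_0[b]>0$ on $M_{L-1}+A$, so $N_0$ contains at least $|LA|$ experts. If $t$ did not tend to zero, we could take $L=k_2$ here, which is impossible. Thus $t\to0$, and (6) shows that $N_\iota$ contains at least one expert.

We claim that each $N_j$ with $j\ne0,\iota$ contains at least $|LA|$ experts.

*Case I: $k_1=k_1^*+1$.* Since $u_l\to\omega_l^*>0$, at most one fitted shared expert lies outside the classes of the $\xi_l^*$. So $t_j=0$, and (8) gives $N_j[b+a_j]>0$ for all $b\in M_L$. The claim follows from (10).

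*Case II: the router is generic.* Put $v=a_j-a_\iota$. Since $t_j\le t_\iota$, two applications of (8) give

$$
N_j[b+a_j]\ge e_j(x_n)\,c[b]-e_\iota(x_n)\,c[b+v]-O(\varepsilon).
$$

The right side is positive on $\partial M_l=\{b\in M_l:b+v\notin M_l\}$. The sets $\partial M_0,\dots,\partial M_L$ are disjoint, because (10) gives $M_{l'}+v\subseteq M_l$ for $l'<l$.

Every coset of $\mathbb Zv$ that meets the finite set $M_l$ contains a point of $\partial M_l$. By genericity, $b_0+l(A-a_\iota)$ meets $\binom{l+m-2}{m-2}$ cosets. So the number of experts in $N_j$ is at least

$$
\sum_{l=0}^L\binom{l+m-2}{m-2}=\binom{L+m-1}{m-1}=|LA|.
$$

In both cases, $t^L\gg\varepsilon$ implies $k_2\ge1+m|LA|$.

If part (b) failed, we could choose $G_n$ and $\varepsilon>0$ with $d_H(f_{G_n},f_*)\le\varepsilon\ll\mathcal L(G_n)^r$. Then $\varepsilon\to0$, and $t^r\gg\varepsilon$ by (6). This gives $k_2>m|rA|$, contradicting (2). The rate for the MLE follows from Proposition 1. ∎

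### B.2 Proof of Corollary 1

The routed weights of $G_t^2$ lie between a multiple of $t$ and a constant. Taking $t$ to be a large multiple of $e^{-B}$ gives $C_B\gtrsim t/t^2\asymp e^B$.

If the upper bound failed, there would be a sequence $G_n$ with bias ranges at most $B=B_n$ and $d_H(f_{G_n},f_*)\le\varepsilon\ll e^{-B}\mathcal L(G_n)$. Apply Stages 1 and 2 above, so that $te^{-B}\gg\varepsilon$.

If $b$ is the limit of a fitted slope, then $D[b]\gtrsim e^{-B}$. By (8), $c[b-a_\iota]\gg\varepsilon$. By (7), $D[b+a-a_\iota]>0$ for every $a\in A$. The finite nonempty set of limiting slopes is thus closed under a nonzero translation, which is impossible. ∎

### B.3 Proof of Theorem 2

**Proof overview.** We modify $G_t$ so that its direction of approach to $f_*$ can be reproduced only by models with a comparable exchange. We then show that the MLE lies close to this direction with positive probability.

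**Stage 1 – A path that uses every expert.** In (4) with $L=r$, write

$$
N_0=\sum_{b\in\Lambda}w_be^{b^\top x},\qquad \Lambda=a_1+(r-1)(A-a_1),\qquad t^{r-1}\lesssim w_b\lesssim t.
$$

Multiply the term indexed by $b$ by $\exp(t^rx^{(1)}/w_b)$. This changes its slope by $O(t)$. It adds $t^rx^{(1)}\Psi+O(t^{r+1})$ to $N_0$, where $\Psi=\sum_{b\in\Lambda}e^{b^\top x}$.

There remain $k_0=k_2-1-m|\Lambda|$ unused routed experts. Give each the score $t^re_1$. Place them at fixed points $\theta_1',\dots,\theta_{k_0}'$ whose variances differ from each other and from the true variances. Call the resulting model $\widetilde G_t$.

Uniformly in $x$, each class weight differs from its true value by $t^r$ times a fixed function, plus $O(t^{r+1})$. For $\theta_i'$ this function is $g_1$. For $\xi_l^*$ with $l\ge2$ it is zero. For $\xi_1^*$, by (5) and $N_0=O(t)$, it is

$$
\big(x^{(1)}\Psi-S^re_1^{1-r}\big)/S. \tag{11}
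$$

Hence $t^{-r}\Delta_{\widetilde G_t}\to\psi$ in $L^2(P_*)$ for some $\psi$, and $\psi\ne0$ by Lemma 1. Also $f_{\widetilde G_t}\ge f_*/2$ for small $t$.

**Stage 2 – The direction forces the exchange.** We claim that there is $\gamma>0$ such that, for $0<\tau<\gamma$ and $G\in\mathcal G$,

$$
\|\Delta_G-\tau^r\psi\|\le\gamma\tau^r\quad\Longrightarrow\quad\mathcal L(G)\ge\gamma\tau. \tag{12}
$$

Otherwise there are $\tau=\tau_n\to0$ and $G_n$ such that, with $\varepsilon=\tau^r$,

$$
d_H(f_{G_n},f_{\widetilde G_\tau})=o(\varepsilon),\qquad d_H(f_{G_n},f_*)=O(\varepsilon),\qquad \mathcal L(G_n)=o(\tau).
$$

Use the notation of Stages 1 and 2 of Appendix B.1 for $G_n$, with a ball $U$ that also separates the classes of $\widetilde G_\tau$. Since $r\ge2$, we have $t=o(\tau)$.

Apply Lemma 1 to $G_n$ and $\widetilde G_\tau$. The class of each $\theta_i'$ has weight $\varepsilon g_1+o(\varepsilon)$. As $g_1$ is not constant, that class contains a routed expert of $G_n$.

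Next put $t'=1-\sum_lu_l=t+O(\varepsilon)$. Sum the weights of the classes of the $\xi_l^*$, use (11), and multiply by $D=cS+O(\varepsilon)$. This gives

$$
N_0-t'D=\varepsilon\,c\,\big(x^{(1)}\Psi-S^re_1^{1-r}\big)+o(\varepsilon).
$$

Replacing $x^{(1)}$ by $(e^{\tau x^{(1)}}-1)/\tau$ costs $o(\varepsilon)$, and then Lemma 2 applies. For every $b$,

$$
\varepsilon^{-1}\big((N_0)_b-t'D_b\big)\longrightarrow(\kappa_bx^{(1)}-\kappa_b')\,e^{b^\top x}\quad\text{in }L^2(U'). \tag{13}
$$

Here $\kappa_b$ and $\kappa_b'$ are the coefficients of $e^{b^\top x}$ in the limits of $c\Psi$ and $cS^re_1^{1-r}$. These products have nonnegative coefficients, and $c[b_0]\gtrsim1$. So $\kappa_b>0$ on $b_0+\Lambda$, and $\kappa_b'>0$ on a translate of $rA$.

We use the following observation twice. If $F$ has nonnegative coefficients and $F[b]=O(\varepsilon)$, then along a subsequence $F_b/\varepsilon$ tends to a nonnegative multiple of $e^{b^\top x}$. The multiple is zero if $F[b]=o(\varepsilon)$.

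Let $b\in b_0+\Lambda$. Since $\kappa_b>0$, the quantities $N_0[b]$ and $t'D[b]$ cannot both be $O(\varepsilon)$. By (9), both $N_0[b]\gg\varepsilon$ and $tD[b]\gg\varepsilon$. In particular $t>0$. As in Case I, the only spare shared expert then lies in the class of $\theta_\iota^*$. Thus $t'=t=t_\iota$, and $t_j=0$ for $j\ne\iota$.

Equation (8) now gives $c[b-a_\iota]\gg\varepsilon$, and then $N_j[b-a_\iota+a_j]>0$ for $j\ne0,\iota$. These sums and $N_0$ contain at least $m|\Lambda|$ experts, and the classes of the $\theta_i'$ contain at least $k_0$. Hence $N_\iota$, which is nonempty by (6), consists of a single expert. Denote its limiting slope by $b_1+a_\iota$.

For $b\ne b_1$, equations (7) and (8) give

$$
c[b]\lesssim t\max_{a\in A}c[b+a_\iota-a]+\varepsilon.
$$

By induction on $l\ge1$, we have $c[b]\lesssim t^l+\varepsilon$ outside $b_1+(l-1)(A-a_\iota)$. Take $l=r-1$. By (7),

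$$
tD[b]\lesssim t^r+t\varepsilon=o(\varepsilon)\qquad\text{for }b\notin b_1+(r-2)(A-a_\iota)+A.
$$

The exceptional set has $|(r-1)A|<|rA|$ points. So some $b$ has both $\kappa_b'>0$ and $tD[b]=o(\varepsilon)$, and then $N_0[b]=O(\varepsilon)$ by (9). By the observation, the limit in (13) is a nonnegative multiple of $e^{b^\top x}$. This contradicts $\kappa_b'>0$ and proves (12).

**Stage 3 – The likelihood.** By Lemma 3 and the bracketing theorems [19, Theorems 19.4 and 19.5], $\mathcal S$ is Donsker, and the classes $\{\varphi^2\}$ and $\{\varphi_-^2\}$, $\varphi\in\mathcal S$, are Glivenko–Cantelli. The closure of $\mathcal S$ in $L^2(P_*)$ is compact and consists of centered unit vectors. Hence $\inf_{\mathcal S}P_*\varphi_-^2>0$.

Let $\mathbb P_n$ be the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P_*)$, and $\ell_n(G)=n\mathbb P_n\log(1+\Delta_G)$. As in [15], the inequalities $\ell_n(\widehat G_n)\ge0$ and $\log(1+u)\le u-u_-^2/2$ give

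$$
\|\Delta_{\widehat G_n}\|\le\frac{2\sup_{\mathcal S}|\mathbb P_n\varphi|}{\inf_{\mathcal S}\mathbb P_n\varphi_-^2}=O_P(n^{-1/2}).
$$

Since $d_H(f_G,f_*)\le\|\Delta_G\|$, Theorem 1(b) yields the upper bound.

The maximum of the envelope over the sample is $o_P(\sqrt n)$. Writing $u_G=\sqrt n\Delta_G$, Taylor expansion therefore gives, uniformly over bounded $\|u_G\|$,

$$
\ell_n(G)=\mathbb G_nu_G-\tfrac12\|u_G\|^2+o_P(1). \tag{14}
$$

Put $\varphi_0=\psi/\|\psi\|$, and define

$$
Z_n=\mathbb G_n\varphi_0,\qquad K_n=\sup_{\varphi\in\mathcal S}\big|\mathbb G_n(\varphi-\langle\varphi,\varphi_0\rangle\varphi_0)\big|.
$$

The pair $(Z_n,K_n)$ converges in law to $(Z,K)$, where $Z$ is standard normal and $K$ is finite. They are independent, because the limiting process is Gaussian and the functions defining $K$ are orthogonal to $\varphi_0$. Fix $K_0$ with $\mathbb P(K<K_0)>0$. For each $M\ge1$, the event $E_n=\{|Z_n-M|<1,\ K_n<K_0\}$ satisfies $\liminf\mathbb P(E_n)>0$.

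Define $\tau_n$ by $\sqrt n\,\tau_n^r\psi=M\varphi_0$, and let $\widehat u=u_{\widehat G_n}$. On $E_n$, (14) gives

$$
\ell_n(\widetilde G_{\tau_n})\ge\tfrac12M^2-M+o_P(1),
$$

$$
\ell_n(\widehat G_n)\le\tfrac12M^2-\tfrac12\|\widehat u-M\varphi_0\|^2+(K_0+1)\|\widehat u\|+o_P(1).
$$

Since $\widehat G_n$ maximizes $\ell_n$, we obtain $\|\widehat u-M\varphi_0\|\le C_0\sqrt M$ on $E_n$, outside an event of vanishing probability. The constant $C_0$ depends only on $K_0$.

For large $M$ we have $C_0\sqrt M\le\gamma M/\|\psi\|$, so (12) applies and gives

$$
\mathcal L(\widehat G_n)\ge\gamma\,(M/\|\psi\|)^{1/r}\,n^{-1/(2r)}.
$$

As $M$ can be arbitrarily large, the theorem follows. ∎

### B.4 Proof of Theorem 3

**Stage 1 – Construction.** Start from $G_t^L$, whose scores (4) have sum $D$ and satisfy $N_0/D=t+O(t^L)$. Let $V$ be standard normal. Let $(y_i,\gamma_i)_{i=1}^L$ be its Gauss–Hermite rule, which has distinct nodes and positive weights and is exact up to degree $2L-1$. Put $\Gamma(z)=\sum_{p=0}^{L-1}e^{pz}$.

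Choose numbers $\zeta_{pi}$, for $0\le p<L$ and $1\le i\le L$, such that each function

$$
R_l(z)=\sum_{p,i}\zeta_{pi}e^{pz}y_i^l+\frac{\omega_1^*-t}{t}\,\Gamma(z)\big[\mathbb E(V+\kappa tz)^l-\mathbb EV^l\big],\qquad 0\le l<L,
$$

has vanishing derivatives of orders $0,\dots,L-1$ at zero. The matrix of this linear system is a tensor product of two fixed invertible Vandermonde matrices. Its right side is $O(\kappa)$, uniformly for $t,\kappa\le1$. Fix $\kappa$ so small that all $\gamma_i+\zeta_{pi}$ are positive. Then $R_l(z)=O(|z|^L)$ for $|z|\le1$, uniformly in $t$. The equations for $l=0$ give $\sum_i\zeta_{pi}=0$ for every $p$.

Set $z=tx^{(1)}$, and let $\mu(x)$ and $\nu$ be the mean and variance of $\xi_1^*$. Modify $G_t^L$ as follows.

- Multiply $N_1,\dots,N_m$ by $\Gamma(z)$.
- Replace each expert in $N_0$ by $L^2$ experts indexed by $(p,i)$. Multiply its score by $(\gamma_i+\zeta_{pi})e^{pz}$, and use mean $\mu+ty_i$ and variance $\nu-t^2$.
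- Give the shared expert $\xi_1^*$ the mean $\mu+\kappa t^3x^{(1)}$.

This model $G_t'$ has at most $L^2(1+m|(L-1)A|)$ routed experts and belongs to $\mathcal G$ for small $t$. Its scores sum to $D\,\Gamma(z)$.

**Stage 2 – Density error.** Let $\phi(u)=\pi(\cdot|\mu+u,\nu-t^2)$, so that $\pi(\cdot|\mu+u,\nu)=\mathbb E\phi(u+tV)$. Then $2(f_{G_t'}-f_{G_t^L})$ equals

$$
(\omega_1^*-t)\big[\mathbb E\phi(t(V+\kappa tz))-\mathbb E\phi(tV)\big]
+\frac{N_0}{D}\Big[\sum_i\gamma_i\phi(ty_i)-\mathbb E\phi(tV)+\sum_{p,i}\frac{\zeta_{pi}e^{pz}}{\Gamma(z)}\phi(ty_i)\Big].
$$

In $L^2(dy/\pi(y|\mu,\nu))$, the derivatives of $\phi$ up to order $L$ have norm at most $Ce^{Cu^2}$, uniformly for small $t$. We may therefore replace $N_0/D$ by $t$, and $\phi$ by its Taylor polynomial of degree $L-1$, at a cost of $O(t^L)$.

The quadrature error then vanishes. The coefficient of $t^l\phi^{(l)}(0)/l!$ is $tR_l(z)/\Gamma(z)=O(t^{L+1})$. Thus the whole expression has norm $O(t^L)$, uniformly in $x$. Since $f_*\gtrsim\pi_{\xi_1^*}$, this and (5) give $d_H(f_{G_t'},f_*)\lesssim t^L$. ∎

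### B.5 Proof of Theorem 4

Write $v_j=\exp(-a_j^\top x-\beta_{0j}^*)$, so that the true scores are $1/(1+v_j)$.

**Proof of part (a).** Suppose that $d_H(f_{G_n},f_*)\le\varepsilon\ll\mathcal L(G_n)$. Apply Stage 1 of Appendix B.1 to the scores (3). Then (6) holds and $t\gg\varepsilon$. Along a subsequence, $s$, the $w_i$ and the $t_j$ converge. The limits $N_j^\infty\ge0$ and $D^\infty>0$ are analytic on $\mathbb R^d$.

By (6) and analyticity, $\lim t_j+N_j^\infty/D^\infty=g_j$ on all of $\mathbb R^d$. Linear independence of the slopes gives $\inf_{\mathbb R^d}g_j=0$. Hence $t\to0$ and $N_j^\infty=g_jD^\infty$ for $j\ge1$.

Also $N_0/t\to D^\infty$ in $L^2(U)$. Each weight in $N_0$ is therefore $O(t)$, and its denominator in (3) tends to one. It follows that $D^\infty$ is an exponential sum with nonnegative coefficients, with no more terms than $N_0$ has experts.

*Case I: $\lim s>0$.* Then $D^\infty$ is bounded on $\mathbb R^d$, so it is constant. Thus $g_1$ is a finite linear combination of sigmoids of affine functions and constants. For such a function,

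$$
\lim_{\lambda\to\infty}\big[g_1(\lambda\zeta)+g_1(-\lambda\zeta)\big]
$$

takes the same value for all $\zeta$ outside finitely many hyperplanes. However, it equals $1/m$ when $a_1^\top\zeta>a_l^\top\zeta>0$ for all $l\ge2$. It equals $1+1/m$ when $0<a_1^\top\zeta<a_l^\top\zeta$ for all $l\ge2$. Both cones are open and nonempty, a contradiction.

*Case II: $s\to0$.* Each $N_j^\infty$, $j\ge1$, is now a nonzero exponential sum with nonnegative coefficients, and $(1+v_j)N_j^\infty$ does not depend on $j$. Let $\chi_j(\zeta)$ be the maximum of $b^\top\zeta$ over the exponents $b$ of $N_j^\infty$. Comparing growth along rays gives

$$
\chi_j(\zeta)=\chi_l(\zeta)+(a_l^\top\zeta)_-\qquad\text{for }\zeta\perp a_j,\ l\ne j.
$$

Suppose that $\zeta,\zeta'\perp a_j$ share a maximizing exponent. Then $\chi_j$ is affine between them, and so are both convex summands on the right. Hence $a_l^\top\zeta$ and $a_l^\top\zeta'$ cannot have opposite signs.

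All $2^{m-1}$ strict sign patterns of $(a_l^\top\zeta)_{l\ne j}$ occur in $a_j^\perp$. So $N_j^\infty$ has at least $2^{m-1}$ terms. The same holds for $D^\infty=\sum_{j\ge1}N_j^\infty$, so $N_0$ has at least $2^{m-1}$ experts. Therefore $k_2\ge(m+1)2^{m-1}$, a contradiction.

**Proof of part (b).** Define the polynomials

$$
E_j=\prod_{l\ne j}(1+v_l),\qquad F=\sum_{j\ge2}\ \prod_{l\ne1,j}(1+v_l),\qquad \Sigma=\sum_jE_j=E_1+(1+v_1)F.
$$

Then $g_j=E_j/\Sigma$, and $F\le(m-1)E_1$ coefficientwise. For $t\le1/(2m)$, put $\lambda=2mt$, $c=\sum_{l=0}^{L-1}(\lambda v_1)^l$ and $T=t\lambda^{L-1}v_1^LF$. Define

$$
N_0=tc\Sigma-T,\qquad N_1=c(E_1-t\Sigma)+T,\qquad N_j=cE_j\quad(j\ge2).
$$

The term $T$ removes the power $v_1^L$ from both $N_0$ and $N_1$. So $N_0$ has nonnegative coefficients. In $N_1$, the coefficient of $v_1^0$ is $(1-t)E_1-tF$, which is at least $E_1/2$ coefficientwise. For $1\le l<L$, the coefficient of $v_1^l$ satisfies, coefficientwise,

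$$
\lambda^{l-1}\big[\lambda((1-t)E_1-tF)-tF\big]\ \ge\ \lambda^{l-1}tE_1.
$$

Thus all the $N_j$ are nonnegative exponential sums, with exponents of norm at most $(L+m)\max_j\|a_j\|\le R$. Each of $N_0,N_1$ has at most $L2^{m-1}$ terms, and each other $N_j$ has at most $(L+1)2^{m-2}$. The total is at most $2^{m-2}[(m+3)L+m-1]$.

Assign experts and shared weights as in Theorem 1(a). The scores sum to $c\Sigma$, so the resulting softmax density differs from $f_*$ by

$$
\frac{T}{2c\Sigma}\,(\pi_{\theta_1^*}-\pi_{\xi_1^*})=O(t^L)\,f_*.
$$

Finally, normalize the weights and use (3) with $s=t^L$. This gives a normalized sigmoid router with finite biases, and it changes each gate by a factor $1+O(t^L)$. ∎

## Appendix C. Proof of Auxiliary Results

### C.1 Proof of Proposition 1

Use the scores (3) with $s\in[0,1]$, $w_i\in[0,1]$ and $\max_iw_i=1$. This embeds both gates in one family with a compact finite-dimensional parameter $\vartheta$. The sum of the scores is bounded away from zero, and

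$$
|f_\vartheta(y|x)-f_{\vartheta'}(y|x)|\le C\|\vartheta-\vartheta'\|\,e^{-y^2/C}.
$$

A $\delta^2$-net of parameters gives brackets of $L^1$ size $O(\delta^2)$, and hence of Hellinger size $O(\delta)$. The Hellinger bracketing entropy is therefore $O(\log(1/\delta))$.

Under this entropy bound, [20, Theorem 1] implies that, with probability tending to one, every density at distance at least $C'(\log n/n)^{1/2}$ from $f_*$ has smaller likelihood than $f_*$. ∎

### C.2 Proof of Lemma 1

It suffices to bound $|W_{n,\mathcal C}(x)-W'_{n,\mathcal C}(x)|$ by a multiple of the conditional Hellinger distance at $x$, uniformly for $x\in U$ and large $n$. Suppose that this fails. Along a subsequence there are $x_n\to x_\infty$ at which that distance is $o(\max_{\mathcal C}|W_{n,\mathcal C}-W'_{n,\mathcal C}|(x_n))$.

Let $(\mu_{\mathcal C},\nu_{\mathcal C})$ be the distinct limiting means and variances at $x_\infty$. Twice the difference of the conditional moment generating functions at $x_n$ is

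$$
\sum_{\mathcal C}e^{\mu_{\mathcal C}\lambda+\nu_{\mathcal C}\lambda^2/2}F_{\mathcal C}(\lambda),\qquad F_{\mathcal C}(\lambda)=\sum_{i\in\mathcal C}p_ie^{u_i\lambda+v_i\lambda^2/2}.
$$

Here the $p_i$ are signed weights, $u_i,v_i\to0$, and $F_{\mathcal C}(0)=(W_{n,\mathcal C}-W'_{n,\mathcal C})(x_n)$.

Write $e^{u\lambda+v\lambda^2/2}=\sum_lH_l(u,v)\lambda^l$. The polynomial $H_l$ is homogeneous of degree $l$ when $u$ has degree one and $v$ has degree two. Consider the vectors $\mathbf H_l=(H_l(u_i,v_i))_{i\in\mathcal C}$ over the polynomial ring in all the $u_i,v_i$. By Hilbert's basis theorem, the module they generate is generated by $\mathbf H_0,\dots,\mathbf H_K$, for some $K$ that we take common to all classes. For $l>K$, taking homogeneous parts gives

$$
\mathbf H_l=\sum_{j\le K}Q_{lj}\mathbf H_j,\qquad Q_{lj}(0)=0.
$$

Let $M_n$ be the largest absolute Taylor coefficient of degree at most $K$ among the $F_{\mathcal C}$. The last display shows that each coefficient of higher degree is $o(M_n)$. Along a subsequence, $F_{\mathcal C}/M_n$ thus converges coefficientwise to a polynomial $P_{\mathcal C}$, and not all of these are zero.

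By Cauchy–Schwarz, the difference of each fixed moment is at most a multiple of the conditional Hellinger distance, which is $o(M_n)$. Therefore

$$
\sum_{\mathcal C}P_{\mathcal C}(\lambda)\,e^{\mu_{\mathcal C}\lambda+\nu_{\mathcal C}\lambda^2/2}\equiv0.
$$

As $\lambda\to+\infty$, the nonzero term with the lexicographically largest $(\nu_{\mathcal C},\mu_{\mathcal C})$ dominates the others. This is a contradiction. ∎

### C.3 Proof of Lemma 2

Choose $\zeta\in\mathbb R^d$ that has distinct inner products with the distinct limiting exponents, and such that $K^2\|\zeta\|$ is at most the radius of $U'$. Let $z_i=e^{b_i^\top\zeta}$ and $I=\{i:b_i\to b\}$. Define

$$
Q(z)=\prod_{i\notin I}(z-z_i),\qquad P(z)=1-\prod_{i\in I}\Big(1-\frac{Q(z)}{Q(z_i)}\Big)=\sum_{l\le K^2}P_lz^l.
$$

For $i\in I$, the numbers $Q(z_i)$ have nonzero limits, so the $P_l$ are bounded. Moreover, $P(z_i)=1$ for $i\in I$ and $P(z_i)=0$ otherwise. Hence $F_b(x)=\sum_lP_lF(x+l\zeta)$, and $x+l\zeta\in U$ whenever $x\in U'$. ∎

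### C.4 Proof of Lemma 3

We use three facts about holomorphic germs at a point $\vartheta_0\in\mathbb C^N$ [18, Chapter II, Sections B and D].

1. Every ideal $I$ of germs is finitely generated.
2. On a neighborhood $\Omega$ of $\vartheta_0$, the holomorphic functions with germ in $I$ are closed under locally uniform limits.
3. If $\alpha_1,\dots,\alpha_J$ are holomorphic on $\Omega$ and generate $I$, there are a polydisc $\Omega'$ around $\vartheta_0$ and a constant $C$ with the following property. Every bounded holomorphic $F$ on $\Omega$ with germ in $I$ equals $\sum_j\alpha_jF_j$ on $\Omega'$, where the $F_j$ are holomorphic and $|F_j|\le C\sup_\Omega|F|$.

Choose $\nu'<\nu^*_{\max}$ and $\bar\nu<\nu''<2\nu'$. Since $f_*\gtrsim e^{-y^2/(2\nu')}$, the function $\mathcal E=e^{-y^2/(2\nu'')}/f_*$ belongs to $L^2(P_*)$. It dominates every $\pi_\theta/f_*$ up to a constant.

Fix a point $\vartheta_0$ of the compact softmax parameter set. By (A.1), there is a complex neighborhood $\Omega$ of $\vartheta_0$ on which $\vartheta\mapsto\Delta_\vartheta(x,y)$ is holomorphic for all $(x,y)$, with $|\Delta_\vartheta|\lesssim\mathcal E$.

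Let $I$ be the ideal generated by the germs of $\vartheta\mapsto\int\Delta_\vartheta\,\phi\,dP_*$, for $\phi\in L^2(P_*)$. By Fact 1, finitely many of these functions $\alpha_j$ generate $I$. They satisfy $|\alpha_j(\vartheta)|\lesssim\|\Delta_\vartheta\|$.

Taking $\phi$ to be normalized indicators of shrinking neighborhoods of $(x,y)$, Fact 2 shows that the germ of $\vartheta\mapsto\Delta_\vartheta(x,y)$ lies in $I$. By Fact 3,

$$
\Delta_\vartheta(x,y)=\mathcal E(x,y)\sum_j\alpha_j(\vartheta)F_{j,x,y}(\vartheta)\qquad\text{on }\Omega',
$$

where the $F_{j,x,y}$ are uniformly bounded. By Cauchy's estimates, they are uniformly Lipschitz on a smaller polydisc.

For real parameters in that polydisc with $\Delta_\vartheta\ne0$, put $\varphi_\vartheta=\Delta_\vartheta/\|\Delta_\vartheta\|$ and $v(\vartheta)=(\alpha_j(\vartheta)/\|\Delta_\vartheta\|)_j$. The vector $v(\vartheta)$ is bounded, and

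$$
|\varphi_\vartheta|\lesssim\mathcal E,\qquad |\varphi_\vartheta-\varphi_{\vartheta'}|\lesssim\mathcal E\,\big(\|\vartheta-\vartheta'\|+\|v(\vartheta)-v(\vartheta')\|\big).
$$

A $\delta$-net of the bounded finite-dimensional set $\{(\vartheta,v(\vartheta))\}$ thus gives polynomially many brackets of size $O(\delta)$. Finitely many such polydiscs cover the parameter set. ∎
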